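# Residual Dimension versus Filter Degree in Finite-Frequency Fault Detection: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detection filters of Dong, Pan, Pequito and Mohajerin Esfahani have a free common denominator and any number of residuals. This paper determines how far that number can be reduced. A filter of degree $n$ is replaced by one of degree $n+s$ with $n_f+\kappa$ residuals and the same finite-frequency $\mathcal H_-$ index. Here $n_f$ is the number of faults, and $n_f+\kappa$ is less than the number of sensors. Put $\nu=2\kappa+1$ if $s\ge1$ and the fault spectrum avoids the frequencies $0$ and $\pi$, and $\nu=\kappa$ otherwise. For $n_f\ge2$ and $\nu\ge1$, the unavoidable increase in noise variance, in the worst case over plants, is a factor of exact order $(1+n/(s+1))^{2/\nu}$. For one fault on one frequency interval, the factor is logarithmic if $\nu=1$ and bounded if $\nu\ge2$. For $\nu=0$ and any number of faults, it is infinite unless $s+1$ exceeds a fixed fraction of $n$. The constants depend only on the number of sensors and the fault spectrum. The lower bounds allow a complete redesign of the numerator and denominator.

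## 1. Introduction

A fault detection filter should respond to every relevant fault, suppress noise, and be small. In the differential-algebraic equation (DAE) framework, its size is set by its degree and its number of residuals.

Dong, Pan, Pequito and Mohajerin Esfahani [1] fix both integers and optimize a mixed $\mathcal H_-/\mathcal H_2$ index over the fault frequencies. They identify arbitrary residual dimension and a free denominator as two advantages over earlier DAE designs. Residuals have a cost, however. Their filter has $n_r(n+1)$ states, and the fault amplitude required by their thresholding theorem is proportional to $n_r$, up to a logarithm. It is therefore natural to ask whether the same performance is available with fewer residuals and a slightly higher degree.

**Residual generation:** Polynomial and nullspace methods give decoupling filters of least order [2, 3], often by combining the rows of a basis through a constant design matrix. Factorization methods optimize sensitivity when the order is unrestricted [4]. Squaring-down theory removes outputs by static or dynamic compensation while controlling the resulting zeros [5]. To my knowledge, these works do not bound the sensitivity lost under a degree budget.

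**Rank reduction:** The closest quantitative results concern $M$ quadratic constraints. Luo, Sidiropoulos, Tseng and Zhang [6] proved that passing to rank one costs a factor of order $M^2$ over $\mathbb R$ and $M$ over $\mathbb C$ in the worst case. So, Ye and Zhang [7] treated higher ranks. Combined with a covering argument, as in [8], their random projections give the upper bound below for $s=0$. They do not determine what extra poles can achieve, and their static setting has no counterpart of a free denominator.

**Main contributions:** For a fixed number of sensors and a fixed fault spectrum, the results are as follows.

- **Sharp loss for multiple faults:** Matching upper and lower bounds are obtained, uniformly in both degrees (Theorem 3.1). The exponent depends on whether the spectrum contains $0$ or $\pi$. If it does, filters with exactly $n_f$ residuals can be arbitrarily poor until the degree is raised by a fixed proportion.
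- **Comparison at equal state dimension:** In the realization of [1], $n_f+1$ residuals are always within a constant factor of any larger number. This can fail for $n_f$ residuals (Corollary 3.3).
- **Sharp loss for a single fault:** On one frequency interval, the free denominator reduces the polynomial loss to a logarithm or a constant. Three residuals suffice for a constant loss, without any increase in degree (Theorem 4.1).

Section 2 states the problem, and Sections 3 and 4 present the results. The proofs are collected in Section 5. Section 6 gives a small example, and Section 7 concludes.

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$, and $\underline\sigma(M)=\min_{\|v\|=1}\|Mv\|$. Polynomials and rational functions are called *real* if their coefficients are real. Positive constants $c,C$ depend only on the number of sensors and the fault spectrum, and may change between occurrences. The relation $X\asymp Y$ means $cY\le X\le CY$.

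## 2. Model Description and Problem Statement

The plant is the real system

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+B_dd(k)+B_\omega\omega(k)+B_ff(k),\\
y(k)&=Cx(k)+Du(k)+D_\omega\omega(k)+D_ff(k),
\end{aligned}
$$

with $n_y$ sensors, $n_f$ faults, disturbance $d$ and white noise $\omega$. As in [1], put

$$
H(z)=\begin{bmatrix}A-zI&B_d\\ C&0\end{bmatrix},\qquad
W=\begin{bmatrix}B_\omega\\ D_\omega\end{bmatrix},\qquad
G=\begin{bmatrix}B_f\\ D_f\end{bmatrix}.
$$

**Assumption 2.1** (Fault spectrum). The set $\bar\Theta\subset[0,\pi]$ is a nonempty finite union of closed intervals of positive length. It is called *interior* if it contains neither $0$ nor $\pi$.

Negative frequencies are covered by conjugate symmetry.

**Definition 2.2** (Detection filter [1]). A filter of degree $n$ with $n_r$ residuals is $\mathbb F=\mathcal N/a$. Here $\mathcal N$ is a real polynomial matrix with $n_r$ rows, degree at most $n$, and $\mathcal NH=0$. The real polynomial $a$ is monic, Schur stable, and of degree $n+1$. The noise gain and fault sensitivity are

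$$
\eta_1(\mathbb F)=\|\mathbb FW\|_{\mathcal H_2}^2,\qquad
\eta_2(\mathbb F)=\min_{\theta\in\bar\Theta}\underline\sigma\big(\mathbb F(e^{i\theta})G\big)^2 .
$$

Scaling $\mathcal N$ multiplies both indices by the same factor, so the detection design of [1] is governed by their ratio. Multiplying $\mathcal N$ and $a$ by $z$ shows that each degree includes all lower degrees.

**Problem 1** (Loss from residual reduction). *Fix $n_y$, $n_r\ge n_f$ and $\bar\Theta$. For integers $n\ge1$ and $s\ge0$, determine the infimum $\Lambda(n,s)\in[0,\infty]$ of the numbers $\lambda>0$ with the following property. For every plant and every filter $\mathbb F$ of degree $n$, with any number of residuals, some filter $\mathbb F'$ of degree $n+s$ with $n_r$ residuals satisfies*

$$
\eta_2(\mathbb F')\ge\eta_2(\mathbb F),\qquad \eta_1(\mathbb F')\le\lambda\,\eta_1(\mathbb F).
$$

The plant order is unrestricted, and $\mathbb F'$ need not be derived from $\mathbb F$. The answer is expressed through

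$$
\kappa=n_r-n_f,\qquad \Delta=1+\frac n{s+1},\qquad
\nu=\begin{cases}2\kappa+1,&\bar\Theta\text{ interior and }s\ge1,\\ \kappa,&\text{otherwise.}\end{cases}
$$

## 3. Multiple Faults: Sharp Loss and State Dimension

**Theorem 3.1** (Multiple faults: sharp loss). *Suppose Assumption 2.1 holds and $2\le n_f\le n_r<n_y$.*

*(i) If $\nu\ge1$, then*
$$
c\,\Delta^{2/\nu}\le\Lambda(n,s)\le C\,\Delta^{2/\nu}.
$$
*The upper bound also holds for $n_f=1$.*

*(ii) If $\nu=0$ and $n\ge512(s+1)$, then $\Lambda(n,s)=\infty$.*

*Proof.* See Sections 5.2 and 5.3. ∎

The number $\nu+1$ is the real codimension of the rank-deficient $n_r\times n_f$ matrices, over $\mathbb R$ or over $\mathbb C$. On an interior spectrum, one extra delay supplies complex combinations of residuals. Near $0$ or $\pi$, a numerator factor of degree $s$ can supply them at only $s$ widely separated frequency scales.

The next statement gives two situations in which there is no loss. It follows from standard factorizations.

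**Proposition 3.2** (Lossless reduction). *If $n_r\ge n_y$ or $s\ge n_fn$, then $\Lambda(n,s)\le1$.*

*Proof.* See Section 5.1. ∎

Filters can also be compared through the state dimension $n_r(n+1)$ used in [1].

**Corollary 3.3** (Equal state dimension).

*(i) Every filter with more than $n_f+1$ residuals can be replaced by one with $n_f+1$ residuals, no more states, no smaller $\eta_2$, and at most $C$ times its $\eta_1$.*

*(ii) With $n_f$ residuals in place of $n_f+1$, no finite factor suffices if $\bar\Theta$ is not interior, $n_y=n_f+1$, $n_f\ge1024$ and $n\ge1025$.*

*Proof.* The largest $s$ with $n_r(n+s+1)\le(n_r+1)(n+1)$ is $s=\lfloor(n+1)/n_r\rfloor$. For $n_r=n_f+1$, this gives $\Delta\le1+n_r$ and $\nu\ge1$. Theorem 3.1(i) or Proposition 3.2 then proves (i).

For (ii), Proposition 3.2 allows the original filter to have $n_f+1$ residuals. With $n_r=n_f$, we have $512(s+1)\le(n+1)/2+512\le n$, so Theorem 3.1(ii) applies. ∎

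**Remark 3.4** (The extremal plants). The lower bounds use disturbance-free plants with finite impulse response and minimal realizations of order $n_yn$. Only $n_r+1$ sensors are needed. The plants may be badly conditioned, and the numerical constants are not optimized.

## 4. Single Fault: Bounded and Logarithmic Loss

With one fault, the denominator can amplify precisely those frequencies at which the residual is weak. With two faults, one of them can force the position of most poles and so prevent this repair. The single-fault law is consequently different.

**Theorem 4.1** (Single fault: sharp loss). *Let $1=n_f\le n_r<n_y$, and let $\bar\Theta$ be one interval. Then*

$$
\Lambda(n,s)\asymp\begin{cases}1,&\nu\ge2,\\ \log(1+\Delta),&\nu=1.\end{cases}
$$

*If $\nu=0$ and $n\ge512(s+1)$, then $\Lambda(n,s)=\infty$. All these lower bounds hold for every spectrum in Assumption 2.1.*

*Proof.* See Sections 5.2 and 5.3. ∎

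For one interval, $n_r<n_y$ and $n\ge512(s+1)$, the orders of the loss are:

| Faults | Spectrum and extra degree | $\kappa=0$ | $\kappa=1$ | $\kappa\ge2$ |
|---|---|---|---|---|
| $n_f\ge2$ | contains $0$ or $\pi$, or $s=0$ | $\infty$ | $\Delta^2$ | $\Delta^{2/\kappa}$ |
| $n_f\ge2$ | interior and $s\ge1$ | $\Delta^2$ | $\Delta^{2/3}$ | $\Delta^{2/(2\kappa+1)}$ |
| $n_f=1$ | contains $0$ or $\pi$, or $s=0$ | $\infty$ | $\log\Delta$ | $1$ |
| $n_f=1$ | interior and $s\ge1$ | $\log\Delta$ | $1$ | $1$ |

## 5. Technical Proofs of Main Results

Throughout this section, $m=n_f$.

### 5.1. Preliminaries

**Lemma 5.1** (Spectral factorization [9, Theorem 1]). *Let $S$ be a Laurent polynomial matrix of degree at most $n$ that is positive semidefinite and of rank $l$ almost everywhere on the unit circle. Then $S=O^*O$ on the circle, where $O$ is a polynomial matrix with $l$ rows, degree at most $n$, and full row rank in $|z|<1$. It is unique up to a constant unitary left factor.*

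If $S$ is real, then $O$ can be chosen real. Indeed, normalize $O(0)$ to row echelon form with positive pivots and apply uniqueness.

A *compressor of degree at most $s$* is $Q=K/e$, where the real polynomial matrix $K$ and the real polynomial $e$ have degree at most $s$, and $e$ has no zeros on the circle. Reflect the unstable zeros of $e$, multiply it by a power of $z$, and normalize. This shows that, on the circle, $Q\mathbb F$ equals a filter of degree $n+s$ up to a scalar of modulus one.

Functions on the circle will also be written in the variable
$$
x=\tan(\theta/2),\qquad z=\frac{1+ix}{1-ix}.
$$
The unit disk corresponds to the upper half-plane. A real rational function of $z$ satisfies $P(-x)=\overline{P(x)}$ for real $x$. For $\operatorname{Im}\zeta>0$, put
$$
b_\zeta(x)=\frac{x-\zeta}{x-\bar\zeta},\qquad \rho_\zeta(x)=\frac{2\operatorname{Im}\zeta}{|x-\zeta|^2}.
$$
Then $\rho_\zeta$ is the derivative of the phase of $b_\zeta$, its integral is $2\pi$, and for $x<x'$,
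$$
|b_\zeta(x)-b_\zeta(x')|=\frac{2|x-x'|\operatorname{Im}\zeta}{|x-\zeta||x'-\zeta|}\le\int_x^{x'}\rho_\zeta. \tag{1}
$$

The following is a form of the Blaschke–Potapov factorization [10].

**Lemma 5.2** (Variation of the fault subspace). *Let $P$ be a real polynomial matrix of degree at most $n$, with $m$ columns and normal rank $m$. Then $P=UO$, where $O$ is square, $U$ is a compressor of degree at most $mn$, and $U^*U=I$ on the circle. There are points $\zeta_1,\dots,\zeta_D$, with $D\le mn$, such that*
$$
\|U(x)-U(x')\|_F\le\sqrt m\sum_{j=1}^D|b_{\zeta_j}(x)-b_{\zeta_j}(x')|. \tag{2}
$$

*Proof.* Factor $P^*P=O^*O$ and put $U=P\operatorname{adj}O/\det O$. As $U$ is bounded on the circle, its apparent poles there cancel. The unit vector $u(x)=\operatorname{vec}U(x)/\sqrt m$ has poles only in the lower half-plane, and its least common denominator has degree $D\le mn$.

Let $\bar\zeta$ be a pole, and let $\Pi$ be the orthogonal projector onto its leading Laurent coefficient. The identity $u(\bar x)^*u(x)=1$ forces $\Pi u(\zeta)=0$. Hence $(I-\Pi+b_\zeta^{-1}\Pi)u$ has the same properties as $u$, with a denominator of smaller degree. By induction, $u$ is a constant unit vector multiplied by at most $mn$ unitary factors $I-\Pi_j+b_{\zeta_j}\Pi_j$. Telescoping gives (2). ∎

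**Proof of Proposition 3.2.** Since $\mathcal NH=0$, the rank of $\mathcal N$ is at most $n_y$. Replacing $\mathcal N$ by the spectral factor of $\mathcal N^*\mathcal N$ preserves decoupling and both indices, and leaves at most $n_y$ rows.

For the second assertion, assume $\eta_2(\mathbb F)>0$, since otherwise the zero filter suffices. Write $\mathcal NG=UO$ and use the compressor $Q=U(1/z)^\top$, which equals $U^*$ on the circle. It preserves $\eta_2$ and does not increase $\eta_1$. In both cases, add zero rows if necessary. ∎

### 5.2. Proofs of the upper bounds

The plan is to choose a random constant compressor and spend the extra poles only where it nearly loses rank. Avoiding rank loss through small local perturbations is in the spirit of quantitative transversality [13].

**Lemma 5.3** (Small singular values). *Let $R\le2n_y$, and let $Z$ be uniform on the unit ball of $\mathbb R^{n_r\times R}$. Let $U\in\mathbb C^{R\times m}$ satisfy $U^*U=I$. If $\nu=2\kappa+1$, assume also that $\|U^\top U\|\le1-c$. Then, for every real $A$ and $t>0$,*
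$$
\Pr\big[\underline\sigma((A+Z)U)\le t\big]\le Ct^{\nu+1}.
$$

*Proof.* By comparison of densities, it suffices to treat standard Gaussian $Z$. By the Takagi factorization of complex symmetric matrices, a unitary change of columns gives $U^\top U=\operatorname{diag}(\lambda_j)$ with $0\le\lambda_j\le1$. Write the columns as $\alpha_j+i\beta_j$. The two Gram identities show that all the real vectors $\alpha_j,\beta_j$ are mutually orthogonal, with
$$
\|\alpha_j\|^2=(1+\lambda_j)/2,\qquad\|\beta_j\|^2=(1-\lambda_j)/2.
$$
Thus all $Z\alpha_j$ and $Z\beta_j$ are independent.

On the event in question, some column $j$ of $(A+Z)U$ lies within $\sqrt m\,t$ of the span of the others. Condition on the others, and choose an orthogonal projector $\Pi$ of complex rank $\kappa+1$ that annihilates them.

If $\lambda_j\le1-c$, the projected column has bounded density in $\mathbb C^{\kappa+1}$. This gives $Ct^{2\kappa+2}$. In general, condition also on $Z\beta_j$. The restriction of $\Pi$ to real vectors has Gram matrix $\operatorname{Re}\Pi\succeq\Pi/2$, so at least $\kappa+1$ of its singular values are at least $1/\sqrt2$. This gives $Ct^{\kappa+1}$. Sum over $j$. ∎

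A *bump* is a real matrix-valued $C^2$ function $h$ that vanishes outside an interval of some length $\ell$ and satisfies $\|h^{(j)}\|\le\ell^{-j}$ for $j=0,1,2$. The next lemma is a version of Pekarskii's approximation theorem [11]. The short proof uses a rational de la Vallée Poussin operator of the kind introduced by Rusak [12].

**Lemma 5.4** (Approximation of bumps). *Let an even function $h$ be a sum of $N_b$ bumps. For each integer $L\ge1$, some compressor of degree at most $8LN_b$ is uniformly within $C/L$ of $h$.*

*Proof.* Assume $N_b\ge1$. To each bump associate $\zeta=x_0+i\ell$, where $x_0$ is the center of its interval. Let $\mathcal B=e^{i\varphi}$ be the product of all the factors $(b_\zeta b_{-\bar\zeta})^L$. It has degree $N=2LN_b$.

Telescoping the product gives an orthogonal expansion of its difference quotient, and hence
$$
\int\frac{|\mathcal B(t)-\mathcal B(x)|^2}{(t-x)^2}\,dt=2\pi\varphi'(x).
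$$
Therefore the operator
$$
\mathcal Vh(x)=\frac1{2\pi\varphi'(x)}\int h(t)\,
\frac{|\mathcal B(t)^2-\mathcal B(x)^2|^2-|\mathcal B(t)-\mathcal B(x)|^2}{(t-x)^2}\,dt
$$
preserves constants. Let $p$ be the denominator of $\mathcal B$. Then $|p|^4\varphi'$ is a positive even polynomial of degree $4N-2$, and its product with $\mathcal Vh$ is a real even polynomial of no greater degree. Thus $\mathcal Vh$ is a compressor of the required degree.

To bound the error, first let $h$ be a single bump. Put
$$
g(t)=\frac{\mathcal B(t)}{\mathcal B(x)}-\frac{\mathcal B(t)^2}{\mathcal B(x)^2}.
$$
This function is analytic and bounded by $2$ in the closed upper half-plane, and $g(x)=0$. Moreover,
$$
\pi\varphi'(x)\big(\mathcal Vh(x)-h(x)\big)=\operatorname{Re}\int\frac{h(t)-h(x)}{(t-x)^2}\,g(t)\,dt. \tag{3}
$$
If $|x-x_0|\ge\ell$, the norm of (3) is at most $C\ell/|x-x_0|^2\le C\rho_\zeta(x)$.

Otherwise, subtract $i\ell h'(x)/((t-x)(t-x+i\ell))$ from the quotient in (3). By Cauchy's theorem, the integral is unchanged. The difference is $O(\ell^{-2})$ for $|t-x|\le\ell$ and $O(|t-x|^{-2})$ elsewhere. Hence the norm of (3) is at most $C/\ell\le C\rho_\zeta(x)$.

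Sum over the bumps and use $\varphi'\ge L\sum\rho_\zeta$. ∎

**Proposition 5.5** (Compression with few poles). *Let $\nu\ge1$, and let $U$ be as in Lemma 5.2, with at most $2n_y$ rows. If $\nu=2\kappa+1$, assume that $\|U^\top U\|\le|\cos\theta|$ on the circle. For every $\varepsilon\in(0,1]$, there are a real matrix $\Gamma$, uniform on the unit ball, and a random compressor $Q$ with $n_r$ rows such that*
$$
\|Q-\Gamma\|\le3\varepsilon\ \text{ on the circle},\qquad
\underline\sigma(QU)\ge c\varepsilon\ \text{ on }\bar\Theta,\qquad
\mathbf E\deg Q\le CD\varepsilon^\nu .
$$

*Proof.* Let $d\mu=\sum_j\rho_{\zeta_j}\,dx$, which has mass $2\pi D$. The construction takes place in $[2^{-l},2^{l+1}]$ for an integer $l$.

If $\nu=2\kappa+1$, choose $l$, depending only on $\bar\Theta$, so that the spectrum lies in $[2^{1-l},2^l]$. If $\nu=\kappa$, the choice is made in Step 3. In either case Lemma 5.3 applies throughout the working interval, with a constant depending only on $n_y$ and $\bar\Theta$.

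*Step 1: Good matrices and good paths.* By Lemma 5.3, there is $c_0\in(0,1)$ such that, for every $A$ and $U=U(x)$, some $Z$ in the unit ball satisfies $\underline\sigma((A+Z)U)\ge5c_0$. Fix a finite $c_0$-net $Z_0=0,Z_1,\dots$ of that ball. One of its members achieves $4c_0$.

Next, suppose $\|A_0-A_1\|\le2$ and $\underline\sigma(A_jU)\ge c_0$ for $j=0,1$. Put $A_*=A_0+Z$ with $Z$ uniform, and consider the two segments
$$
(1-u)A_j+uA_*,\qquad 0\le u\le1.
$$
Along them, the smallest singular value of the product with $U$ is $3$-Lipschitz in $u$. It is therefore at least $c_0/2$ for $u\le c_0/6$. On a grid of spacing $t$ in the remaining range, it exceeds $4t$ at every point with probability at least $1-Ct^\nu$, by Lemma 5.3.

Since $\nu\ge1$, this probability is positive for a small constant $t=c_1\le c_0/2$. Thus some two-segment path joins $A_0$ to $A_1$ with $\underline\sigma(\,\cdot\,U)\ge c_1$ throughout.

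*Step 2: A choice that rarely changes.* Draw $\lambda$ uniformly from $[2c_0,4c_0]$, independently of $\Gamma$. Let $V(x)$ be the first matrix $\Gamma+\varepsilon Z_j$ satisfying
$$
\underline\sigma\big((\Gamma+\varepsilon Z_j)U(x)\big)\ge\lambda\varepsilon.
$$
It exists by Step 1, applied to $A=\Gamma/\varepsilon$.

If $V(x)\ne V(x')$, then $\underline\sigma(\Gamma U)\le4c_0\varepsilon$ at one of the two points. This event depends only on $\Gamma$ and has probability at most $C\varepsilon^{\nu+1}$. In addition, for some $j$, the threshold $\lambda\varepsilon$ must separate the tested singular values at $x$ and $x'$. These differ by at most $2\|U(x)-U(x')\|$. Conditioning on $\Gamma$ gives
$$
\Pr[V(x)\ne V(x')]\le C\varepsilon^\nu\min\{\varepsilon,\|U(x)-U(x')\|\}. \tag{4}
$$

*Step 3: An adaptive partition.* Put $\delta=c_1\varepsilon/(6\sqrt m)$. If $\nu=\kappa$, choose $l$ so that $(0,2^{1-l}]$ and $[2^l,\infty)$ each have $\mu$-mass at most $\delta$.

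We randomize a dyadic grid, a device familiar from Hardy space theory [14]. Draw an independent uniform $\tau\in[1,2]$. Start from the root intervals $[\tau2^j,\tau2^{j+1}]$, $-l\le j<l$, and repeatedly bisect every interval of mass greater than $\delta$. This gives a finite forest $\mathcal T$.

For $I=[x_-,x_+]$, write $v_\zeta(I)=|b_\zeta(x_+)-b_\zeta(x_-)|$. We claim that
$$
\mathbf E\sum_{I\in\mathcal T}\min\Big\{\delta,\sum_jv_{\zeta_j}(I)\Big\}\le CD. \tag{5}
$$

The leaves contribute at most $2\pi D$, by (1). The nodes with two non-leaf children are no more numerous than those with two leaf children. The latter have disjoint interiors and mass greater than $\delta$, so the former contribute at most $2\pi D$.

Each remaining node $I$ has a leaf child $I'$. If $\operatorname{Im}\zeta\ge|I|$, then $\rho_\zeta$ varies by a factor of at most $4$ on $I$. Hence $v_\zeta(I)\le5\int_{I'}\rho_\zeta$, and all such terms sum to at most $10\pi D$.

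It remains to treat the terms with $y=\operatorname{Im}\zeta<|I|$. Suppose $|I|=\tau2^j$, and let $\xi$ be the endpoint nearer to $\zeta$. The other endpoint is at distance at least $\max\{|\xi-\zeta|,|I|/2\}$ from $\zeta$. By (1),
$$
v_\zeta(I)\le\frac{Cy2^j}{|\xi-\zeta|\,(|\xi-\zeta|+2^j)}.
$$
The possible endpoints are $\tau k2^j$, $k\ge1$, and each serves at most two intervals. Their expected counting measure has density at most $2^{1-j}$, because $\sum_{t/2\le k\le t}1/k\le2$. Integration bounds the expected contribution of this length by
$$
Cy2^{-j}\log(2+2^j/y).
$$
The sum over $j$ with $2^{j+1}>y$ is at most $C$. Summing over the $D$ points proves (5).

Call a node *active* if $V(x_-)\ne V(x_+)$. The forest is independent of $(\Gamma,\lambda)$. By (2), (4) and (5), the expected number of active nodes is at most $CD\varepsilon^\nu$.

*Step 4: Interpolation and approximation.* Define $Q_0$ to equal $V(x_-)$ on each inactive leaf. On an active leaf, let it follow the path of Step 1, scaled by $\varepsilon$, from $V(x_-)$ to $V(x_+)$, with $U=U(x_-)$. Use one fixed smooth parametrization that is stationary near the ends and the corner.

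Step 1 applies because $U$ varies by at most $c_1\varepsilon/6$ on a leaf, so that $\underline\sigma(V(x_+)U(x_-))\ge c_0\varepsilon$. Extend $Q_0$ by constants to $(0,\infty)$, and then evenly. The same variation bound, which also holds on the two tails when $\nu=\kappa$, gives
$$
\|Q_0-\Gamma\|\le2\varepsilon\ \text{ everywhere},\qquad
\underline\sigma(Q_0U)\ge c_1\varepsilon/2\ \text{ on }\bar\Theta.
$$

To decompose $Q_0$, interpolate the endpoint values on every node by a rescaled copy of one smooth step, constant near its ends. After even extension, and up to factors $C\varepsilon$:

- the interpolant on the roots is a constant plus one bump centered at $0$ for each active root;
- bisecting a node adds two mirror-image bumps, and adds nothing unless a child is active;
- inserting the path on an active leaf adds two mirror-image bumps.

Thus $Q_0$ is a constant plus $C\varepsilon$ times a sum of $N_b$ bumps, with $\mathbf EN_b\le CD\varepsilon^\nu$. Lemma 5.4, with a sufficiently large constant $L$, gives a compressor within $c_1\varepsilon/4$ of $Q_0$. ∎

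**Proof of the upper bound in Theorem 3.1.** Assume $\eta_2(\mathbb F)>0$. By Proposition 3.2, we may assume that $\mathcal N$ has at most $n_y$ rows. Write $\mathcal NG=UO$.

If $\nu=2\kappa+1$, first replace $\mathcal N$ by $2^{-1/2}\begin{bmatrix}\mathcal N\\ z\mathcal N\end{bmatrix}$ and $a$ by $za$. This uses one extra degree and preserves both indices. It multiplies $U^\top U$ by $(1+z^2)/2$, so the hypothesis of Proposition 5.5 holds.

In both cases $D\le2mn$. Choose $\varepsilon^\nu=c/\Delta$, with $c$ small enough that Markov's inequality gives
$$
\Pr[\deg Q<(s+1)/2]\ge3/4. \tag{6}
$$
On this event, $\deg Q=0$ if $s=0$, and $\deg Q\le s-1$ otherwise. Hence $Q\mathbb F$ gives a filter of degree $n+s$. Since $\|Q\|\le4$ and $Q\mathcal NG=(QU)O$,
$$
\eta_1(Q\mathbb F)\le16\,\eta_1(\mathbb F),\qquad \eta_2(Q\mathbb F)\ge c\varepsilon^2\eta_2(\mathbb F).
$$
Rescaling gives $\Lambda\le C\varepsilon^{-2}\le C\Delta^{2/\nu}$. ∎

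**Proof of the upper bounds in Theorem 4.1.** Normalize $\eta_2(\mathbb F)=1$. Use the preceding construction on the event in (6), and write $Q=K/e$. Put
$$
N=n+s,\qquad\psi=\|QU\|^2,\qquad v=\|K\mathcal NG\|^2,\qquad \mathcal A=|ea|^2 .
$$
Then $v$ and $\mathcal A$ are polynomials in $\cos\theta$ of degrees at most $N$ and $N+1$. On $\bar\Theta$, we have $v>0$ and $\mathcal A/v\le1/\psi$. We now redesign the denominator using Bernstein's weighted Chebyshev construction (see [15]).

Let $[\alpha-\beta,\alpha+\beta]=\cos\bar\Theta$, and write
$$
\cos\theta=\alpha+\beta(w+w^{-1})/2,\qquad |w|\le1.
$$
On $\bar\Theta$, $|w|=1$. Elsewhere in $[0,\pi]$, $w$ is real and $c\le|w|<1$. Factor $v=h(w)h(1/w)$, where $h$ is real, has degree at most $N$, and has no zeros in $|w|\le1$. With $j=\lceil N/2\rceil$, define
$$
\mathcal A'=\tfrac18\big(w^{-j}h(w)+w^jh(1/w)\big)^2+\tfrac12v .
$$
This is a polynomial in $\cos\theta$ of degree at most $N+1$. On $\bar\Theta$, it satisfies $v/2\le\mathcal A'\le v$. Elsewhere, since $v\ge0$, it satisfies $\mathcal A'\ge w^{-2j}h(w)^2/8>0$.

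Choose a stable $a'$ of degree $N+1$ with $|a'|^2=\mathcal A'$. Then $\mathbb F'=K\mathcal N/a'$ is a filter of degree $N$ with $\eta_2(\mathbb F')\ge1$.

The function $w^{N+1}\mathcal A/h(w)^2$ is analytic in the closed disk, with boundary modulus at most $1/\psi$. Its Poisson representation gives
$$
\frac{\mathcal A}{\mathcal A'}(\theta)\le C\int_{\bar\Theta}\psi^{-1}\,d\mu_\theta ,
$$
where the probability measure $\mu_\theta$ depends only on $\theta$ and $\bar\Theta$. For $\theta\in\bar\Theta$, take the point mass at $\theta$. Integrating against $\|\mathbb FW\|_F^2$ and using $\|Q\|\le4$ yields
$$
\eta_1(\mathbb F')\le C\,\eta_1(\mathbb F)\int_{\bar\Theta}\psi^{-1}\,d\bar\mu
$$
for a nonrandom probability measure $\bar\mu$.

Finally, $\sqrt\psi\ge\max\{c\varepsilon,\|\Gamma U\|-3\varepsilon\}\ge c(\|\Gamma U\|+\varepsilon)$. At each point of $\bar\Theta$, Lemma 5.3 therefore gives
$$
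\mathbf E\,\psi^{-1}\le C\Big(1+\int_\varepsilon^1t^{\nu-2}\,dt\Big).
$$
This is bounded for $\nu\ge2$, and is at most $C\log(1+\Delta)$ for $\nu=1$. By Markov's inequality and (6), one outcome satisfies both the degree bound and the noise bound. ∎

### 5.3. Proofs of the lower bounds

**Lemma 5.6** (A family of plants). *Let $a_0$ be a real polynomial of degree at most $n$ without zeros on the circle. Let $T$, of size $n_y\times m$, and the scalar $w$ be real rational functions such that $a_0T$ and $a_0w$ are polynomials of degree at most $n$. There is a plant whose filters of degree $n+s$ have exactly the responses*
$$
\mathbb FG=QT,\qquad\mathbb FW=Qw,\qquad Q=a_0K/a,
$$
*where $K$ is any real polynomial matrix of degree at most $s$, and $a$ is any permitted denominator.*

*Proof.* Realize $y=z^{-n}a_0(Tf+w\omega)$ in observer form, with one shift register of length $n$ for each sensor and $B_d=0$. Write $\mathcal N=[\mathcal N_x\ \ \mathcal N_y]$. Decoupling is equivalent to $\mathcal N_x=\mathcal N_yC(zI-A)^{-1}$. The matrix $C(zI-A)^{-1}$ is block diagonal, with blocks $[z^{-1}\ \cdots\ z^{-n}]$. Hence $\mathcal N$ is polynomial of degree at most $n+s$ exactly when $\mathcal N_y=z^nK$ with $\deg K\le s$. Substitution gives the responses. ∎

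This realization is minimal if $(a_0w)(0)\ne0$, as will be the case below. Taking $K$ proportional to $I$ and $|a|$ proportional to $|a_0|$ gives a *reference filter* of degree $n$ with
$$
\eta_1=n_y\|w\|_{\mathcal H_2}^2,\qquad\eta_2=\min_{\bar\Theta}\underline\sigma(T)^2. \tag{7}
$$

For $T=[I\ \ 0]^\top$ and $a_0=w=1$, every filter has $\eta_1\ge|\bar\Theta|\eta_2/\pi$. Thus $\Lambda\ge c$ always. In proving the finite lower bounds, we may therefore assume that $\Delta$ is large.

**Frequency windows.** Put $J=4(s+1)$. For small $t>0$, choose disjoint windows $I_1,\dots,I_J$ inside the spectrum, in the variable $x$, as follows.

- If $\bar\Theta$ is interior, fix distinct points $x_j$ in its interior. Put $I_j=[x_j,x_j+t]$ and $\zeta_j=x_j+it$.
- Otherwise, put $I_j=[x_j,2x_j]$ and $\zeta_j=ix_j$. Here $x_j=t^j$ if $0\in\bar\Theta$, and $x_j=t^{-j}$ if not.

Define
$$
\mathcal B=e^{i\varphi}=\prod_{j=1}^Jb_{\zeta_j}b_{-\bar\zeta_j},\qquad d\varpi=\frac{\varphi'(x)\,dx}{4\pi J}.
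$$
Then $\varpi$ is a probability measure, and
$$
\varphi'\ge\rho_{\zeta_j}\ge\frac2{5|I_j|}\quad\text{on }I_j. \tag{8}
$$
Let $e(z)$ be the numerator of $\mathcal B$, a real stable polynomial of degree $2J$. On the circle, $\varpi$ is the average of the Poisson measures at the zeros of $e$. Lemma 5.1 thus gives a real polynomial $e_0$, of degree at most $2J$, such that $w=e_0/e$ satisfies $|w|^2d\theta/2\pi=d\varpi$. With this $w$,
$$
\eta_1=\int\|Q\|_F^2\,d\varpi .
$$

**Lemma 5.7** (Frozen windows). *Given $\delta>0$, the following holds for all sufficiently small $t$. Every nonzero real polynomial matrix $K$ of degree at most $s$ is a scalar function times a matrix $\hat K$ with $\|\hat K\|_F=1$ on the circle. On at least $3J/4$ windows, called frozen,*
$$
\|\hat K(x)-K_j\|_F\le\delta\qquad(x\in I_j)
$$
*for a constant matrix $K_j$. If $\nu=\kappa$, then $K_j$ can be chosen real.*

*Proof.* Apply Lemma 5.2 to $\operatorname{vec}K$. The variation of $\hat K$ is then controlled by at most $s$ factors $b_\zeta$.

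In the first layout, (1) shows that each factor has oscillation $O(t)$ on all windows except possibly the one nearest to $\zeta$.

In the second layout, each factor has oscillation $O(\sqrt t)$ on $I_j\cup(-I_j)$ unless $\sqrt t\,x_j\le|\zeta|<x_j/\sqrt t$. For smaller $|\zeta|$, use $|b_\zeta-1|=2\operatorname{Im}\zeta/|x-\zeta|$. For larger $|\zeta|$, use (1). Again there is at most one exceptional window.

These estimates are uniform in $\zeta$, so at least $J-s\ge3J/4$ windows are frozen. In the second layout, $K_j=(\hat K(x_j)+\hat K(-x_j))/2$ is real. In the first layout, $\nu=\kappa$ means $s=0$, and $K$ is already a real constant. ∎

**Proof of the lower bounds in Theorem 3.1.** Assume $n\ge512(s+1)$, and suppose $\Lambda<\lambda<\infty$.

Let $\mathbb K=\mathbb R$ if $\nu=\kappa$, and $\mathbb K=\mathbb C$ otherwise. Let $\mathbf e$ be the first coordinate vector of $\mathbb K^{\kappa+2}$. The unit sphere of $\mathbf e^\perp$ has real dimension $\nu$.

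Put $M=\lfloor n/(40J)\rfloor\ge2$. Choose an $\varepsilon$-net of $M$ points on that sphere, allowing repetitions. One can take $\varepsilon\le CM^{-1/\nu}$ if $\nu\ge1$, and $\varepsilon=0$ if $\nu=0$. Fix $\delta\in(0,1/5)$, and then fix $t$ as in Lemma 5.7.

*Step 1: A fault signature that visits nearly every direction.* Divide each window into $16$ equal half-open cells. In each cell choose $M$ distinct interior points $\xi$, labeled by the net points $u_\xi$. For $\alpha\ge0$, define
$$
g_\alpha(x)=\mathbf e+\beta\sum_\xi\left(\frac{u_\xi-\mathbf e}{x-\xi-i\alpha}-\frac{\bar u_\xi-\mathbf e}{x+\xi-i\alpha}\right).
$$
This is a real rational function of $z$. Take $\beta>0$ so small that, for all $x$ and $\alpha$, the terms other than the one with the nearest pole sum to at most $\delta$ in norm.

Then $g_\alpha(x)$ is within $\delta$ of $(1-\tau)\mathbf e+\tau u$, for some $\tau\in\mathbb C$ and some unit vector $u\perp\mathbf e$. Since $|1-\tau|^2+|\tau|^2\ge1/2$, we get $\|g_\alpha\|\ge1/2$.

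Decrease $\beta$ so that, for $\delta\le\tau\le1$, the point $\xi+\beta/\tau$ stays inside its cell and has $\xi$ as its nearest pole. Then, for every $\tau\in[0,1]$ and every unit vector $u\perp\mathbf e$ over $\mathbb K$, each cell contains a nonempty open set on which
$$
\|g_0(x)-(1-\tau)\mathbf e-\tau u\|<\varepsilon+3\delta. \tag{9}
$$

Let $T_\alpha=\operatorname{diag}(I_{m-1},g_\alpha)$, which has $n_r+1$ rows, and pad it with zero rows. Let $p_\alpha(z)$ be the monic polynomial whose zeros correspond to $x=\pm\xi+i\alpha$. Its degree is $32JM\le n-2J$. Add further such pairs of zeros, with new distinct points $\xi\in(0,\infty)$ in the spectrum, until
$$
\deg(ep_\alpha)\in\{n-1,n\}.
$$
For small $\alpha>0$, apply Lemma 5.6 with $T_\alpha$, $w$ and $a_0=ep_\alpha$. By (7), the reference filter has $\eta_1=n_y$ and $\eta_2\ge1/4$.

*Step 2: The first fault fixes most of the denominator.* Put $E=4n_y\lambda$. By the definition of $\Lambda$, there are $Q_\alpha=ep_\alpha K_\alpha/a_\alpha$, with $n_r$ rows, such that
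$$
\underline\sigma(Q_\alpha T_\alpha)\ge1\ \text{ on }\bar\Theta,\qquad\int\|Q_\alpha\|_F^2\,d\varpi\le E. \tag{10}
$$
Rescale $K_\alpha$ and $a_\alpha$ together so that the coefficient vector of $K_\alpha$ has norm one. Since $m\ge2$, the first column of $T_\alpha$ is a constant unit vector. Hence
$$
|a_\alpha|\le|ep_\alpha|\,\|K_\alpha\|\quad\text{on }\bar\Theta. \tag{11}
$$
The coefficients of $a_\alpha$ are therefore bounded. Along a sequence $\alpha\to0$, we have $K_\alpha\to K\ne0$ and $a_\alpha\to a_*$. Fatou's lemma and (10) exclude $a_*=0$.

By (11) and conjugate symmetry, $a_*$ vanishes at every zero of $p_0$. These zeros are simple, so $a_*=p_0\tilde a$ with
$$
\deg\tilde a\le(n+s+1)-(n-1-2J)\le3J.
$$
The limit is $Q=eK/\tilde a$, whose numerator also has degree at most $3J$. It satisfies the integral bound in (10). It also satisfies $\underline\sigma(QT_0)\ge1$ on $\bar\Theta$, apart from finitely many points.

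*Step 3: A cell with bounded gain.* By (8), each cell has $\varpi$-measure at least $1/(160\pi J)$. Consider the trigonometric polynomial
$$
|e|^2\|K\|_F^2-40\pi E\,|\tilde a|^2 .
$$
Unless it vanishes identically, it has at most $6J$ zeros. By the integral bound, it is positive throughout at most $4J$ cells. The frozen windows contain at least $12J$ cells. Thus, in either case, $\|Q\|_F^2\le40\pi E$ on some cell of a frozen window $I_j$.

*Step 4: A nearly invisible fault.* The first $n_r+1$ columns of $K_j$ have a nonzero kernel vector $(v_1,v_2)\in\mathbb K^{m-1}\times\mathbb K^{\kappa+2}$. Write
$$
v_2=v_0\big((1-\tau)\mathbf e+\tau u\big),
$$
with $v_0\in\mathbb K$, $\tau\in[0,1]$ and a unit vector $u\perp\mathbf e$. Put $v=(v_1,v_0)\ne0$.

Choose a nonexceptional point $x$ of the cell that satisfies (9). There, $T_0v$ is within $(\varepsilon+3\delta)\|v\|$ of the kernel vector, whose norm is at most $\|v\|$. Therefore $\|\hat KT_0v\|\le(\varepsilon+4\delta)\|v\|$, and
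$$
1\le\underline\sigma(QT_0)^2\le160\pi n_y\lambda\,(\varepsilon+4\delta)^2 .
$$
Let $\delta\to0$. If $\nu=0$, this is a contradiction. Otherwise, $\lambda\ge cM^{2/\nu}\ge c\Delta^{2/\nu}$. ∎

**Proof of the lower bounds in Theorem 4.1.** The bound $\Lambda\ge c$ settles $\nu\ge2$.

For $\nu=0$, put $M=0$ and $g(\vartheta)=(\cos\vartheta,\cos2\vartheta)^\top$. For $\nu=1$, put $M=\lfloor n/(64J)\rfloor-2$ and $g(\vartheta)=\Phi(\vartheta,M\vartheta)$, where
$$
\Phi(\vartheta,\chi)=
\begin{cases}
(\cos\vartheta,\ ie^{i\chi}\sin\vartheta)^\top,&\kappa=0,\\
(\cos\vartheta,\ \sin\vartheta\sin\chi,\ \sin^2\vartheta\cos\chi)^\top,&\kappa=1.
\end{cases}
$$
The first map meets every complex line through the origin. The second meets every real line through the origin. Indeed, for $0\le\vartheta<\pi/2$, division by the first coordinate gives ellipses that fill the plane, and $\vartheta=\pi/2$ supplies the remaining lines.

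In all cases, $g$ is a real Laurent polynomial in $e^{i\vartheta}$ of degree at most $M+2$, with $c\le\|g\|\le2$. Pad it with zeros, and apply Lemma 5.6 with
$$
T=\mathcal B^{-16(M+2)}g(16\varphi),\qquad a_0=e(z)^{32(M+2)},
$$
and the same $w$. This is permitted because $\deg a_0=64J(M+2)\le n$. The reference filter has $\eta_1=n_y$ and $\eta_2\ge c$.

Whatever its denominator, a filter with $\eta_2\ge c$ satisfies $\|Q\|_F^2\ge c\|\hat KT\|^{-2}$ on $\bar\Theta$. By (8), $16\varphi$ increases by more than $2\pi$ on each window. Changing variables gives
$$
\eta_1\ge\frac cJ\sum_{j\text{ frozen}}\int_0^{2\pi}\frac{d\vartheta}{(\|K_jg(\vartheta)\|+2\delta)^2}. \tag{12}
$$

If $\nu=0$, then $K_jg$ is real and has mean zero, so it has a zero. Its derivative is bounded, so each integral is at least $c/\delta$. Since $\delta$ is arbitrary, $\Lambda=\infty$.

If $\nu=1$, take $\delta\le1/M$ and choose $(\vartheta_0,\chi_0)$ with $K_j\Phi(\vartheta_0,\chi_0)=0$. Let $\vartheta_1<\dots<\vartheta_M$ be the solutions of $M\vartheta\equiv\chi_0\pmod{2\pi}$ in $[\vartheta_0,\vartheta_0+2\pi)$. The intervals $[\vartheta_l,\vartheta_l+l/M^2]$ are disjoint modulo $2\pi$. On the $l$-th interval, $\|K_jg\|\le Cl/M$, because $\Phi$ is Lipschitz. Each integral in (12) is therefore at least
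$$
c\sum_{l=1}^M\frac l{M^2}\cdot\frac{M^2}{l^2}\ge c\log M .
$$
Since $M\asymp\Delta$, the proof is complete. ∎

## 6. An Illustrative Example

Take $\bar\Theta=[0,\pi]$ and
$$
\begin{aligned}
y_1(k)&=f(k-1)+f(k-3)+\omega_1(k)+\tfrac12\omega_1(k-4),\\
y_2(k)&=f(k)+f(k-4)+\omega_2(k)+\tfrac12\omega_2(k-4).
\end{aligned}
$$
This is a plant of Lemma 5.6 with $n=4$. Its fault response is $2e^{-2i\theta}(\cos\theta,\cos2\theta)^\top$. The two-residual reference filter has $\eta_1=5/2$ and $\eta_2=7/4$.

The fault response of every scalar filter of degree four contains a real factor $k_1\cos\theta+k_2\cos2\theta$. It therefore vanishes somewhere, whatever the denominator.

Here one extra degree restores sensitivity, because $\cos\theta+e^{i\theta}\cos2\theta$ never vanishes. The proof of Theorem 4.1 repeats this signature at $4(s+1)$ frequency scales, so that $s$ extra degrees cannot repair all the copies.

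## 7. Conclusions

This paper gives matching worst-case bounds on the exchange between residual dimension and filter degree in the architecture of [1]. They cover multiple faults on finite unions of intervals and a single fault on one interval, with constants depending on the number of sensors and the spectrum. Three questions remain open: the dependence of those constants on the number of sensors, the exact degree at which the infinite loss for $\nu=0$ ends, and whether the upper bounds of Theorem 4.1 extend to several intervals.
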